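# Quantitative demiclosedness and near-optimal randomized algorithms for common fixed points of demicontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ quasi-nonexpansive mappings on an infinite-dimensional Hilbert space, with a common fixed point of norm at most $R$. Demicontractive mappings reduce to this case by relaxation. We determine, up to logarithmic factors, how many evaluations a randomized algorithm needs to find a point that each mapping moves by at most $\varepsilon$. For $\kappa=R/\varepsilon\geqslant4$, the answer is $N\kappa^{2/3}+\min\{N,\mu^2\}\kappa^2$, where $\mu$ is the constant in a uniform form of demiclosedness. If $\mu$ does not depend on $N$, as for nonexpansive mappings, the optimal cost per mapping has exact order $\kappa^{2/3}$ for large $N$. The classical cost per mapping is $\kappa^2$, and deterministic methods need at least order $\kappa$. For mappings defined on the ball of radius $2R$, the upper bound extends to $p$-uniformly convex spaces, with exponents that are optimal in $\ell^p$, $p\geqslant2$. For countable families of demiclosed $k$-demicontractive mappings on a Hilbert space with a common fixed point, a restarted form of the method converges strongly to the solution of minimal norm.

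*Keywords:* Demicontractive; Quasi-nonexpansive; Demiclosedness; Common fixed point; Oracle complexity; Randomized algorithm; Strong convergence

## 1. Introduction

In what follows, $X$ is a real Banach space whose norm satisfies, for some $p\geqslant2$ and $\sigma\in(0,\frac12]$,

$$\Big|\frac{x+y}{2}\Big|^p+\sigma^p|x-y|^p\leqslant\frac{|x|^p+|y|^p}{2},\qquad x,y\in X. \tag{1.1}$$

The main case is a Hilbert space $\mathcal H$, for which we take $p=2$ and $\sigma=\frac12$. Clarkson's inequality gives (1.1) in $\ell^p$ and $L^p$, also with $\sigma=\frac12$. The letters $c$ and $C$ denote positive constants depending only on $p$ and $\sigma$.

The *residual* of a mapping $T$ is $r(x):=|x-Tx|$. A mapping with $\mathrm{Fix}(T)\neq\emptyset$ is:

(i) *quasi-nonexpansive* if $|Tx-q|\leqslant|x-q|$ whenever $q\in\mathrm{Fix}(T)$;

(ii) *$k$-demicontractive*, for $X=\mathcal H$ and $k\in[0,1)$, if $|Tx-q|^2\leqslant|x-q|^2+k\,r(x)^2$ whenever $q\in\mathrm{Fix}(T)$;

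(iii) *$k$-strictly pseudocontractive*, in the same setting, if $|Tx-Ty|^2\leqslant|x-y|^2+k|(x-Tx)-(y-Ty)|^2$ for all $x,y$;

(iv) *demiclosed* if $y_n\rightharpoonup x$ and $r(y_n)\to0$ imply $Tx=x$.

The relaxation $kI+(1-k)T$ has residual $(1-k)r$. It is quasi-nonexpansive in case (ii) [13, Remark 4.1] and nonexpansive in case (iii) [3]. Results for quasi-nonexpansive and nonexpansive mappings therefore apply to these two classes, with $(1-k)\varepsilon$ in place of the tolerance $\varepsilon$.

Maingé [13] combined regularization with an inertial term. He proved strong convergence to the minimal norm common fixed point of countably many demiclosed $k$-demicontractive mappings. The inertial term is there to gain speed, but no rate is established. We ask how much speed is available, by any method. Given $T_1,\dots,T_N$ with residuals $r_1,\dots,r_N$ and a common fixed point of norm at most $R$, we count the evaluations $(j,x)\mapsto T_jx$ needed to

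$$\text{find } x \text{ such that }\ \max_{1\leqslant j\leqslant N}r_j(x)\leqslant\varepsilon. \tag{1.2}$$

We put $\kappa:=R/\varepsilon$ and always assume $\kappa\geqslant4$. The closest earlier results, in Hilbert spaces, are the following.

(i) Repeatedly searching for a violated mapping and taking a Krasnoselskii step solves (1.2) with $O(N\kappa^2)$ evaluations.

(ii) For one nonexpansive mapping, Halpern's iteration [11] needs $O(\kappa)$ evaluations [12], which is optimal among deterministic methods [15]. Variance-reduced versions [5] treat the residual of the mean of $N$ mappings, which may be much smaller than the maximum in (1.2).

(iii) For minimizing the maximum of $N$ convex Lipschitz functions, Carmon, Jambulapati, Jin and Sidford [6] and Asi et al. [1] proved that the complexity is $N\kappa^{2/3}+\kappa^2$, up to logarithms. Their methods apply proximal acceleration to a convex objective. For a general mapping, even a nonexpansive one, the residual need not be convex and an evaluation need not supply a subgradient.

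Demiclosedness is ordinarily used to identify weak cluster points. We show that a quantitative form of it determines the complexity of (1.2). Let $B:=\{x\in X\mid |x|\leqslant2R\}$ and let $\mu\geqslant1$. Our conditions are:

(C0) The mappings $T_1,\dots,T_N:B\to X$ are quasi-nonexpansive.

(C1) The set $S:=\bigcap_j\mathrm{Fix}(T_j)$ contains a point of norm at most $R$.

(C2) For each $r=r_j$, all $x,y_1,\dots,y_n\in B$ and all convex weights $(\lambda_i)$,

$$\Big|x-\sum_i\lambda_iy_i\Big|+\mu\sum_i\lambda_ir(y_i)\leqslant\frac\varepsilon4\quad\Longrightarrow\quad r(x)\leqslant\varepsilon. \tag{1.3}$$

A quasi-nonexpansive mapping is demiclosed exactly when (1.3) holds for every $\varepsilon$ with a constant $\mu$ that may depend on $\varepsilon$ and $x$ (Lemma 2.1). Thus (C2) is uniform demiclosedness at the tolerance $\varepsilon$. It does not require continuity. By Lemma 2.2, it holds in the following situations.

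(1) The mappings are nonexpansive. Then $\mu$ depends only on $X$ and $\kappa$, and $\mu=3\kappa$ works in $\mathcal H$.

(2) Each mapping separately satisfies $\mathrm{dist}(x,\mathrm{Fix}(T_j))\leqslant\mu\,r_j(x)$ on $B$. No regularity of the intersection is needed.

(3) In $\mathcal H$, $T_j$ is the subgradient step for a consistent inequality $f_j\leqslant0$, with $f_j$ convex and $1$-Lipschitz. That is, $T_jx=x-f_j(x)g/|g|$ with $g\in\partial f_j(x)$ if $f_j(x)>0$, and $T_jx=x$ otherwise. Here $\mu=1$.

Let $Q_X(N,\kappa,\mu)$ be the least number of evaluations with which some randomized algorithm solves (1.2), with probability at least $\frac23$, for every family satisfying (C0)–(C2). The algorithm knows $N,R,\varepsilon,\mu$. Its queries and its output are arbitrary points of $B$, and its other computations are unrestricted. Our main result, Theorem 3.7, bounds $Q_X$ by

$$F:=N\kappa^{p/(p+1)}+\min\{N,\mu^p\}\,\kappa^p \tag{1.4}$$

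up to logarithmic factors, and shows that $Q_X\geqslant cF$ in $\ell^p$ and in infinite-dimensional Hilbert spaces. So the classical bound $N\kappa^2$ in $\mathcal H$ cannot be improved without control of $\mu$. With any fixed $\mu$, the cost per mapping falls to order $\kappa^{2/3}$ as $N\to\infty$.

The method maintains a *state* $(z,\Phi)\in X\times[0,\infty)$, where $\Phi$ records a certified decrease of $|z-q|^p$ for $q\in S$. It also keeps an earlier state $(a,\Psi)$, called the *anchor*. A *correction with $T_j$* consists of the successive assignments

$$\left[\begin{array}{ll}
(z,\Phi)\leftarrow\big(\tfrac12(z+T_jz),\ \Phi+\sigma^pr_j(z)^p\big), & \\[1mm]
(z,\Phi)\leftarrow\big(\tfrac12(z+a),\ \tfrac12(\Phi+\Psi)+\sigma^p|z-a|^p\big) & \text{if }\sigma^p|z-a|^p>\Phi-\Psi,\\[1mm]
z\leftarrow\sqrt\Phi\,z/|z| & \text{if }X=\mathcal H\text{ and }|z|^2>\Phi.
\end{array}\right. \tag{1.5}$$

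These are a Krasnoselskii step, an anchoring step and a regularization step. The last one serves only to select the solution of minimal norm. The parameters are:

(H1) $L\geqslant1$ is an integer and $K:=(3N)^{1/L}$.

(H2) $G:=\lceil(16\kappa/\sigma)^{p/(p+1)}\rceil$ and $\rho:=2GL$.

(H3) $h:=\varepsilon G/(8\mu)$ and $\theta_j(z):=\min\{r_j(z)/h,\,1\}$.

(H4) $V:=(16KL\mu\kappa/\sigma)^p$ and $m:=\lceil2(K\rho)^p\ln V\rceil$.

**Algorithm 1.1.** Start from the state $(0,0)$ and the weights $w_1=\dots=w_N=1$. Perform $2G$ *blocks* of $L$ *rounds* each. At the start of a block, take the current state as the anchor. A round has two parts.

(a) Run a *trial*. For $t=1,\dots,m$, draw an index $j$ independently with probability proportional to $w_j$, and evaluate $T_jz$. As soon as $\theta_j(z)^p\geqslant t/m$, interrupt the trial, make a correction with $T_j$, and begin a new trial. Go to (b) when a trial ends without interruption.

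(b) Record $z$, evaluate $T_1z,\dots,T_Nz$, and multiply each $w_j$ by $K^{\theta_j(z)}$.

Call a block *calm* if $\Phi$ increases by at most $R^p/G$ during it. Return the mean of the points recorded in the calm blocks.

The reweighting makes each mapping have a large residual at fewer than $L$ recorded points. The anchoring keeps the points of a calm block within distance $O(RG^{-1/p})$ of one another. Replacing the few bad points by their neighbours therefore moves the mean by only $O(RG^{-1-1/p})$, and this produces the exponent $p/(p+1)$.

Sampling and reweighting constraints follows Clarkson [7]; see also [8,16]. The exponent $2/3$ comes from [6] in the convex setting, and $p/(p+1)$ occurs for ball oracles in non-Euclidean convex optimization [9]. Example (3) recovers the order obtained in [1] for consistent inequalities. Our lower bounds use chains of hidden coordinates, in the tradition of [14]. Lemma 3.6 adapts the chain of [6], and Theorem 4.2 adapts the adversary of [17].

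## 2. Preliminaries

We first examine condition (C2), and then the correction (1.5). For a quasi-nonexpansive $T:B\to X$, the triangle inequality gives $r\leqslant2\,\mathrm{dist}(\cdot,\mathrm{Fix}(T))$. The set $\mathrm{Fix}(T)$ is thus closed, and it is convex because $X$ is strictly convex. Also, (1.1) makes $X$ reflexive. When discussing (1.3), we write $\bar y:=\sum_i\lambda_iy_i$ and $\bar r:=\sum_i\lambda_ir(y_i)$.

**Lemma 2.1.** *A quasi-nonexpansive mapping $T:B\to X$ is demiclosed if and only if, for every $\varepsilon>0$ and $x\in B$, there is $\mu\geqslant1$ such that (1.3) holds for all $(y_i)$ and $(\lambda_i)$.*

**Proof.** Assume the second property, and let $y_n\rightharpoonup x$ with $r(y_n)\to0$. By Mazur's lemma, convex combinations of any tail of $(y_n)$ approximate $x$ in norm. Hence (1.3) gives $r(x)\leqslant\varepsilon$ for every $\varepsilon>0$.

Conversely, let $T$ be demiclosed. Only the case $r(x)>\varepsilon$ needs attention. Then $\mathrm{dist}(x,\mathrm{Fix}(T))>\varepsilon/2$, so some linear functional $\xi$ of norm one satisfies $\xi(x-q)>\varepsilon/2$ for all $q\in\mathrm{Fix}(T)$. By demiclosedness and the weak compactness of $B$, there is $\eta>0$ such that $\xi(x-y)>\varepsilon/3$ whenever $y\in B$ and $r(y)\leqslant\eta$. For $\mu\geqslant(4R+\varepsilon)/\eta$, it follows that

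$$\xi(x-y)+\mu r(y)>\varepsilon/3\qquad\text{for all }y\in B.$$

Averaging gives $|x-\bar y|+\mu\bar r>\varepsilon/3$, so the premise of (1.3) never holds at $x$. □

**Lemma 2.2.** *Let $T:B\to X$ be quasi-nonexpansive. Then (1.3) holds on $B$ in each of the following cases.*

(i) *There is a convex $1$-Lipschitz function $\varphi$ on $B$ with $r/4\leqslant\varphi\leqslant\mu r$. Here $\varepsilon$ is arbitrary.*

(ii) *$X=\mathcal H$, $\mu=3E\kappa$ with $E\geqslant1$, and $|Tx-y|\leqslant|x-y|+E\,r(y)$ on $B\times B$.*

(iii) *$T$ is nonexpansive and $\mu$ is a suitable constant depending only on $X$ and $\kappa$.*

The inequality in (ii) is condition (E) of [10]. Nonexpansive mappings satisfy it with $E=1$. Examples (2) and (3) follow from (i), with $\varphi=\mathrm{dist}(\cdot,\mathrm{Fix}(T_j))$ and $\varphi=f_j^+$ respectively.

**Proof.** Suppose that $|x-\bar y|+\mu\bar r\leqslant\varepsilon/4$.

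(i) We have $r(x)\leqslant4\varphi(x)\leqslant4(|x-\bar y|+\mu\bar r)\leqslant\varepsilon$.

(ii) For $y\in B$, factoring a difference of squares gives

$$r(x)^2-2\langle x-Tx,x-y\rangle=|Tx-y|^2-|x-y|^2\leqslant E\,r(y)\,(8R+r(x)).$$

Average over the $y_i$. If $r(x)>\varepsilon$, division by $r(x)$ yields $r(x)\leqslant2|x-\bar y|+E(8\kappa+1)\bar r\leqslant\varepsilon$, a contradiction.

(iii) We use the following theorem of Bruck [4]. For a bounded closed convex subset $B$ of a uniformly convex space, there is a continuous strictly increasing function $\gamma$ with $\gamma(0)=0$ such that

$$\gamma\Big(\Big|T\bar y-\sum_i\lambda_iTy_i\Big|\Big)\leqslant\max_{i,l}\big(|y_i-y_l|-|Ty_i-Ty_l|\big)$$

for all nonexpansive $T:B\to X$ and all finite convex combinations. Put $\eta:=\min\{\varepsilon/8,\gamma(\varepsilon/8)/2\}$. Then every convex combination of points with residual at most $\eta$ has residual at most $\varepsilon/4$.

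Take $\mu:=8R/\eta$. The points with $r(y_i)>\eta$ have total weight at most $\varepsilon/(32R)$. Discarding them and renormalizing moves $\bar y$ by at most $\varepsilon/8$. Since $r$ is $2$-Lipschitz,

$$r(x)\leqslant\varepsilon/4+2(\varepsilon/4+\varepsilon/8)=\varepsilon.$$

After rescaling to $R=1$, the constant $\mu$ depends only on $X$ and $\kappa$. □

Call a pair $(z,\Phi)$ with $\Phi\geqslant0$ *admissible* if

$$|z-q|^p+\Phi\leqslant|q|^p\qquad\text{for all }q\in S. \tag{2.1}$$

Under (C1), this implies $z\in B$ and $\Phi\leqslant R^p$.

**Lemma 2.3.** *Assume* (C0)–(C1). *Let $(z,\Phi)$ and $(a,\Psi)$ be admissible with $\Phi\geqslant\Psi$. If $X=\mathcal H$, assume also $|a|^2\leqslant\Psi$. Then a correction with $T_j$ produces an admissible pair $(z^+,\Phi^+)$ such that*

$$\Phi^+\geqslant\Phi+\sigma^pr_j(z)^p,\qquad\sigma^p|z^+-a|^p\leqslant\Phi^+-\Psi. \tag{2.2}$$

*If $X=\mathcal H$, then $|z^+|^2\leqslant\Phi^+$.*

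**Proof.** By (1.1), if $(z_1,\Phi_1)$ and $(z_2,\Phi_2)$ are admissible, so is

$$\Big(\frac{z_1+z_2}2,\ \frac{\Phi_1+\Phi_2}2+\sigma^p|z_1-z_2|^p\Big).$$

The pair $(T_jz,\Phi)$ is admissible by (C0). Hence the first two lines of (1.5) preserve admissibility. Denote their results by $(z',\Phi')$ and $(z'',\Phi'')$. If the second line is skipped, then $(z'',\Phi'')$ satisfies (2.2). If it is executed, then

$$\Phi''-\Psi\geqslant\sigma^p|z'-a|^p>\Phi'-\Psi\quad\text{and}\quad|z''-a|\leqslant|z'-a|,$$

so (2.2) holds again.

Suppose that the third line is executed, and put $t:=\sqrt{\Phi''}/|z''|<1$. Since $t|z''|^2\geqslant\Phi''$, every $q\in S$ satisfies

$$|tz''-q|^2=t|z''-q|^2+(1-t)|q|^2-t(1-t)|z''|^2\leqslant|q|^2-\Phi''.$$

Admissibility is thus preserved. Moreover, $tz''$ is the projection of $z''$ onto the ball with centre $0$ and radius $\sqrt{\Phi''}$. This ball contains $a$, so the distance to $a$ does not increase. □

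By induction from $(0,0)$, Lemma 2.3 applies to every correction made by Algorithm 1.1.

## 3. Complexity results

The first three lemmas of this section analyse Algorithm 1.1, and the next three give lower bounds. We shall use the following consequences of (H1)–(H4):

$$V\geqslant2^{10},\qquad\rho\leqslant4L(16\kappa/\sigma)^{p/(p+1)}\leqslant V,\qquad m\leqslant4(K\rho)^p\ln V,\qquad\Big(\frac{K\rho R}{\sigma h}\Big)^p=V. \tag{3.1}$$

**Lemma 3.1.** *Under* (C0)–(C1), *every run of Algorithm* 1.1 *has at most $5V\ln V$ trials, and its number of evaluations is at most*

$$4LN(16\kappa/\sigma)^{p/(p+1)}+4^{p+3}LV\ln V. \tag{3.2}$$

**Proof.** A trial interrupted at draw $t$ costs $t$ evaluations. By (2.2), it increases $\Phi$ by at least $(\sigma h)^pt/m$. Since $\Phi\leqslant R^p$, the interrupted trials together cost at most

$$m\big(R/(\sigma h)\big)^p\leqslant4V\ln V.$$

This also bounds their number. There are $\rho\leqslant V$ other trials, with total cost

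$$m\rho\leqslant4K^p\rho^{p+1}\ln V\leqslant4^{p+2}LV\ln V.$$

Part (b) accounts for the remaining $N\rho$ evaluations. □

**Lemma 3.2.** *Assume* (C0)–(C1), *and let $z_1,\dots,z_\rho$ be the recorded points. With probability at least $\frac78$,*

$$\sum_{s=1}^\rho\theta_j(z_s)<L\qquad\text{for every }j. \tag{3.3}$$

**Proof.** Condition on the history at the start of a trial. Put $\pi_j:=w_j/\sum_iw_i$ and $\bar\theta:=\sum_j\pi_j\theta_j(z)$. By Jensen's inequality, the probability that the trial is not interrupted is

$$\prod_{t=1}^m\big(1-\pi\{j\mid m\theta_j(z)^p\geqslant t\}\big)\leqslant\exp\Big(-\sum_j\pi_j\lfloor m\theta_j(z)^p\rfloor\Big)\leqslant\exp(1-m\bar\theta^{\,p}).$$

If $\bar\theta>1/(K\rho)$, this is at most $e/V^2$. Take a union bound over the trials. Outside an event of probability at most $5e(\ln V)/V<\frac18$, we have $\bar\theta\leqslant1/(K\rho)$ at every recorded point.

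Since $K^\theta\leqslant1+K\theta$ on $[0,1]$, each round then multiplies $\sum_iw_i$ by at most $1+1/\rho$. At the end of the run,

$$K^{\sum_s\theta_j(z_s)}=w_j\leqslant eN<3N=K^L,$$

which proves (3.3). □

**Lemma 3.3.** *Assume* (C0)–(C2). *If (3.3) holds, the output $x$ of Algorithm* 1.1 *solves (1.2).*

**Proof.** Since $\Phi$ is non-decreasing and at most $R^p$, at least $G$ blocks are calm. Let $I$ be the set of their rounds, so that $|I|\geqslant GL$. By (2.2), a point recorded in a calm block is within $R/(\sigma G^{1/p})$ of the anchor of that block.

Fix $j$, and call round $s$ *bad* if $\theta_j(z_s)=1$. By (3.3), fewer than $L$ rounds are bad. Every block therefore contains a round that is not bad. For $s\in I$, put $y_s:=z_s$ if $s$ is not bad. Otherwise, let $y_s$ be the point recorded in a round of the same block that is not bad. In both cases $r_j(y_s)\leqslant h\theta_j(z_s)$. Hence

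$$\frac\mu{|I|}\sum_{s\in I}r_j(y_s)\leqslant\frac{\mu hL}{GL}=\frac\varepsilon8.$$

Fewer than $L$ points have been replaced, so (H2) gives

$$\Big|x-\frac1{|I|}\sum_{s\in I}y_s\Big|\leqslant\frac{L}{GL}\cdot\frac{2R}{\sigma G^{1/p}}\leqslant\frac\varepsilon8.$$

Condition (C2) now yields $r_j(x)\leqslant\varepsilon$. The output $x$ does not depend on $j$, so it solves (1.2). □

For the lower bounds, let $X=\ell^p$, and write $x(u)$ for the $u$th coordinate of $x$. In an infinite-dimensional Hilbert space, the same arguments apply to the coordinates along an orthonormal sequence.

Our random families depend on *hidden indices* $u_1,\dots,u_n$ and $v_1,\dots,v_M$, and on *owners* $j_1,\dots,j_n$. All of these are independent. The hidden indices are uniform on pairwise disjoint sets of $d$ integers each. The owner $j_i$ is uniform on a set $J_i\subset\{1,\dots,N\}$ with at least $\nu$ elements.

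We disclose these data gradually. The $t$th query discloses $v_t$. If exactly $u_1,\dots,u_i$ have been disclosed among the $u$'s and the queried mapping has index $j_{i+1}$, the query also discloses $u_{i+1}$ and $j_{i+1}$. Given $\delta>0$, call a point $x$ *blind* if $|x(u)|<\delta$ for every hidden index $u$ still undisclosed when $x$ is chosen.

**Lemma 3.4.** *Suppose that for some $\delta>0$ and every $d$, such a random family has the following properties.*

(i) *While $u_n$ and $v_M$ are undisclosed, the answer $T_jx$ to a blind query is a function of $j$, $x$ and the data disclosed up to and including that query.*

(ii) *No $x\in B$ with $|x(u_n)|<\delta$ and $|x(v_M)|<\delta$ solves (1.2).*

*If $Q\leqslant\nu n/16$ and $Q<M$, then for large $d$, every algorithm making at most $Q$ queries succeeds with probability at most $\frac12$.*

**Proof.** Consider the modified run in which all queries are answered by the function in (i), extended arbitrarily to the remaining arguments. Stop this run if $u_n$ is disclosed.

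Given its history, each undisclosed hidden index is still uniform on its set. A point of $B$ has at most $(2R/\delta)^p$ coordinates of modulus at least $\delta$. So the probability that some query or the output is not blind is at most $(Q+1)(2R/\delta)^p/d$. This is at most $\frac14$ for large $d$.

Let $\tau_i$ count the queries after the disclosure of $u_{i-1}$, up to and including that of $u_i$. For $i=1$ count from the start, and put $\tau_i=\infty$ if $u_i$ is never disclosed. Condition on all the randomness except $j_i$. The list of mappings tried during this period, until one of them is $T_{j_i}$, is then fixed. Hence $\mathbb P(\tau_i\leqslant\nu/8)\leqslant\frac18$.

If $u_n$ is disclosed, then $\sum_i\tau_i\leqslant\nu n/16$, so at least $n/2$ of the $\tau_i$ are at most $\nu/8$. By Markov's inequality, this has probability at most $\frac14$.

Outside these two events, the modified run is the true run by (i), and its output fails by (ii). □

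**Lemma 3.5.** *In $\ell^p$, $Q_X(N,\kappa,\mu)\geqslant c\min\{N,\mu^p\}\kappa^p$.*

**Proof.** Rescale so that $\varepsilon=\frac12$ and $R=\kappa/2\geqslant2$. Put

$$n:=\lfloor R^p/2\rfloor,\qquad M:=\lfloor\mu^pR^p/2\rfloor,\qquad J_i:=\{1,\dots,N\},\qquad\delta:=1/(2\mu).$$

Give each $u_i$ the *target* $1$ and each $v_l$ the target $1/\mu$. The *deficit* of $x$ at a hidden index is the positive part of the target minus the coordinate. Let $\Delta(x)$ be the largest deficit. The function $\Delta$ is convex and $1$-Lipschitz.

When they exist, let $i(x)$ be the least $i$ with $x(u_i)<\frac12$, and let $l(x)$ be the least $l$ with $x(v_l)<\delta$. The point $T_jx$ is obtained from $x$ by adding the deficit to one coordinate, selected by the first applicable rule:

1. If $\Delta(x)>2$ or $l(x)$ does not exist, select the smallest hidden index with deficit $\Delta(x)$.
2. If $i(x)$ exists and $j=j_{i(x)}$, select $u_{i(x)}$.
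3. Otherwise, select $v_{l(x)}$.

Under rule 1, $r_j(x)=\Delta(x)$. Under the other rules, $r_j(x)>\delta$ and $\Delta(x)\leqslant2$. Thus

$$r_j\leqslant\Delta\leqslant4\mu\,r_j.$$

In particular, $\mathrm{Fix}(T_j)=\{q\in B\mid\Delta(q)=0\}$. Raising a coordinate to its target does not increase the distance to such a point $q$, so (C0) holds. The vector of targets, extended by zero, has norm $(n+M\mu^{-p})^{1/p}\leqslant R$, which gives (C1). Lemma 2.2(i) with $\varphi=\Delta/4$ gives (C2).

Consider a blind $t$th query $x$, with $t\leqslant M$, made when $u_1,\dots,u_i$ are disclosed and $i<n$. Then $l(x)\leqslant t$ and $i(x)\leqslant i+1$, and both numbers are determined by the disclosed coordinates. All undisclosed deficits are at most $\frac32$, so the test and the selection in rule 1 involve only disclosed indices. Rule 2 selects $u_{i+1}$ only if this query discloses it. This verifies Lemma 3.4(i).

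If $|x(u_n)|<\delta$ and $|x(v_M)|<\delta$, then $i(x)$ and $l(x)$ exist. The mapping with index $j_{i(x)}$ then has residual greater than $\frac12$ at $x$. This verifies Lemma 3.4(ii). We conclude that $Q_X\geqslant\min\{Nn/16,M\}$. □

**Lemma 3.6.** *Let $X=\ell^p$ and $N\geqslant2$. Solving (1.2) with probability at least $\frac23$ requires $cN\kappa^{p/(p+1)}$ evaluations, even for nonexpansive families satisfying* (C0)–(C2) *with $\mu=1$.*

**Proof.** Put $n:=\lfloor(\kappa/4)^{p/(p+1)}\rfloor$, and rescale so that $\varepsilon=\delta=1/(4n)$. Then $R\geqslant n^{1/p}$. The indices $v_l$ will play no role, so take $M>Nn$. Define

$$g_1(x):=1-x(u_1),\qquad g_i(x):=x(u_{i-1})-x(u_i)-\frac1{2n}\quad(2\leqslant i\leqslant n). \tag{3.4}$$

*Link* $1$ is the mapping that adds $g_1^+(x)$ to $x(u_1)$. For $i\geqslant2$, link $i$ subtracts $g_i^+(x)/2$ from $x(u_{i-1})$ and adds it to $x(u_i)$.

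Let $J_i$ consist of the indices in $\{1,\dots,N\}$ with the parity of $i$, so that we may take $\nu=\lfloor N/2\rfloor$. Let $T_j$ apply all links $i$ with $j_i=j$. These links act on disjoint sets of coordinates. Link 1 is clearly nonexpansive. Every other link is continuous and piecewise affine, and on its two coordinates its linear part is the identity or the averaging matrix. Both have $\ell^p$ norm one, so $T_j$ is nonexpansive.

The vector equal to $1$ at $u_1,\dots,u_n$ and $0$ elsewhere is a common fixed point of norm $n^{1/p}$. The residual $r_j$ is a weighted $\ell^p$ norm of the nonnegative convex functions $g_i^+$ with $j_i=j$, so it is convex. Lemma 2.2(i) with $\varphi=r_j/2$ gives (C2) for $\mu=1$.

Suppose that $u_1,\dots,u_i$ are disclosed and $x$ is blind. Then $g_l(x)<0$ for $l\geqslant i+2$, and link $i+1$ is applied only by its owner. This verifies Lemma 3.4(i). Finally, $|x(u_n)|<1/(4n)$ implies

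$$\sum_{i=1}^ng_i(x)=1-x(u_n)-\frac{n-1}{2n}>\frac12. \tag{3.5}$$

Some $g_i(x)$ then exceeds $1/(2n)$, and $r_{j_i}(x)\geqslant g_i(x)/2>\varepsilon$. By Lemma 3.4, more than $\lfloor N/2\rfloor n/16$ evaluations are needed. □

We can now prove the main theorem.

**Theorem 3.7.** *Let $X$ satisfy (1.1), let $N\geqslant1$, $\kappa\geqslant4$ and $\mu\geqslant1$, and put*

$$F=N\kappa^{p/(p+1)}+\min\{N,\mu^p\}\,\kappa^p.$$

(i) *We have $Q_X(N,\kappa,\mu)\leqslant CF\ln^{p+2}(N\kappa)$.*

(ii) *There is $N_0=N_0(p,\sigma,\kappa,\mu)$ such that $Q_X(N,\kappa,\mu)\leqslant CN\kappa^{p/(p+1)}$ for $N\geqslant N_0$.*

(iii) *If $X$ is $\ell^p$ or an infinite-dimensional Hilbert space, then $Q_X(N,\kappa,\mu)\geqslant cF$.*

**Proof.** By Lemmas 3.1–3.3, Algorithm 1.1 succeeds with probability at least $\frac78$ at the cost (3.2).

(i) The choice $L=\lceil\log_2(3N)\rceil$ gives $K\leqslant2$, and (3.2) is at most

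$$CN\kappa^{p/(p+1)}\ln(3N)+C(\mu\kappa)^p\ln^{p+2}(N\mu\kappa). \tag{3.6}$$

This proves (i) when $\mu^p<N$. Otherwise we use the *scanning method*. Starting from $(0,0)$, and with anchor $(0,0)$, evaluate all the mappings at $z$. If some $r_j(z)>\varepsilon$, make a correction with $T_j$ and repeat. If not, return $z$. By (2.2), this takes at most $N(1+(\kappa/\sigma)^p)$ evaluations.

(ii) The choice $L=\lceil2p\rceil$ gives $K^p\leqslant\sqrt{3N}$. The first term in (3.2) is then at most $CN\kappa^{p/(p+1)}$. For fixed $\kappa$ and $\mu$, the second is $O(\sqrt N\ln N)$.

(iii) Combine Lemmas 3.5 and 3.6. For $N=1$, Lemma 3.5 suffices. □

## 4. Application to nonexpansive mappings and infinite families

For nonexpansive mappings, and hence for strictly pseudocontractive ones after relaxation, condition (C2) need not be assumed.

**Theorem 4.1.** *Let $X$ satisfy (1.1) and let $\kappa\geqslant4$. Consider families of $N$ nonexpansive mappings $B\to X$ satisfying* (C1). *For $N\geqslant N_0(X,\kappa)$, problem (1.2) can be solved with probability at least $\frac78$ using $CN\kappa^{p/(p+1)}$ evaluations. In $\ell^p$ and in infinite-dimensional Hilbert spaces, this order is optimal. In a Hilbert space,*

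$$C\big(N\kappa^{2/3}\ln(3N)+\kappa^4\ln^4(N\kappa)\big)$$

*evaluations suffice for every $N$.*

**Proof.** Lemma 2.2(iii) gives (C2) with $\mu$ independent of $N$. Run Algorithm 1.1 as in the proof of Theorem 3.7(ii). Optimality is Lemma 3.6. For the last assertion, take $\mu=3\kappa$ in (3.6). □

In a large family on $\mathcal H$, the average cost of a mapping is thus smaller than the order $\kappa$ that Halpern's iteration needs for a single mapping. Randomization is necessary for this.

**Theorem 4.2.** *Let $X$ be $\ell^p$ or an infinite-dimensional Hilbert space, and let $N\geqslant4$ and $\kappa\geqslant10$. A deterministic algorithm that solves (1.2) for all nonexpansive families satisfying* (C1) *needs more than $\lfloor N/4\rfloor\lfloor\kappa/10\rfloor$ evaluations in the worst case.*

**Proof.** Put $n:=\lfloor\kappa/10\rfloor$, and rescale so that $R=n^{1/p}$. We use the links (3.4) and the sets $J_i$ of Lemma 3.6, but now a link may have several owners. Suppose that the algorithm makes at most $n\lfloor N/4\rfloor$ queries. Adding dummy queries if necessary, split them into $n$ phases of length $\lfloor N/4\rfloor$.

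Answer the queries of phase $i$ using only links $1,\dots,i-1$, each applied by its owners. At the end of the phase, give link $i$ to every index in $J_i$ that was not queried during it. Choose a new coordinate $u_i$ at which all points queried so far have modulus less than $1/(4n)$. For $i=n$, require this of the output $x$ as well. Such a coordinate exists because the coordinates of each point tend to zero.

These answers agree with the final family. Indeed, no mapping queried in phase $i$ owns link $i$, and the later links leave the points queried in that phase unchanged. As in Lemma 3.6, the family is nonexpansive and satisfies (C1).

Each link has at least $\lfloor N/2\rfloor-\lfloor N/4\rfloor\geqslant N/6$ owners. By (3.5) and convexity,

$$\frac1N\sum_jr_j(x)^p\geqslant\frac16\sum_i\Big(\frac{g_i^+(x)}2\Big)^p\geqslant\frac{n}{6(4n)^p}.$$

Since $4\cdot6^{1/p}<10$, some residual exceeds $R/(10n)\geqslant\varepsilon$. □

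We now return to the setting of [13, Theorem 4.3]. Let $T_j:\mathcal H\to\mathcal H$, $j\geqslant1$, be demiclosed and $k$-demicontractive, with $S_\infty:=\bigcap_j\mathrm{Fix}(T_j)\neq\emptyset$. Let $x_\infty$ be the element of minimal norm in $S_\infty$, and suppose that a positive bound $R\geqslant|x_\infty|$ is known. Choose $N_n\to\infty$, $\varepsilon_n\to0$ and $\mu_n\geqslant1$, with $\kappa_n:=R/\varepsilon_n\geqslant4$.

At stage $n$, consider the relaxations $kI+(1-k)T_j$, $j\leqslant N_n$, restricted to $B$. Apply Algorithm 1.1 to them with $\varepsilon_n$, $\mu_n$ and $L=\lceil\log_2(3N_n)\rceil$, and test whether the output solves (1.2). Make up to $\lceil\ln\kappa_n\rceil$ independent attempts, stopping at the first success. If they all fail, use the scanning method. Call the resulting point $x_n$.

**Theorem 4.3.** *For every realization of the random draws, $x_n\to x_\infty$ strongly. If the mappings used at stage $n$ satisfy* (C2) *with $\varepsilon_n$ and $\mu_n$, the expected number of evaluations at that stage is at most*

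$$C\big(N_n\kappa_n^{2/3}\ln(3N_n)+\mu_n^2\kappa_n^2\ln^4(N_n\mu_n\kappa_n)\big).$$

**Proof.** Lemma 2.3 and (2.1) give $|z|^2\leqslant\Phi\leqslant|x_\infty|^2$ for every state. Hence $|x_n|\leqslant|x_\infty|$, and we can conclude as for outer approximation methods [2]. For fixed $j$ and large $n$, we have $|x_n-T_jx_n|\leqslant\varepsilon_n/(1-k)$. By demiclosedness, every weak cluster point of $(x_n)$ lies in $S_\infty$. Its norm is at most $|x_\infty|$, so it equals $x_\infty$. Therefore $x_n\rightharpoonup x_\infty$ and

$$|x_n-x_\infty|^2\leqslant2\langle x_\infty,x_\infty-x_n\rangle\to0.$$

Under (C2), an attempt fails with probability at most $\frac18$. The expected number of attempts is at most $\frac87$, and each costs at most (3.6) plus $N_n$. The scanning method costs at most $CN_n\kappa_n^2$ and is used with probability at most $8^{-\ln\kappa_n}\leqslant\kappa_n^{-2}$. Adding these contributions gives the bound. □

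**Remark 4.1.** In $\mathcal H$, the lower bounds persist for mappings defined on the whole space, with $\kappa/4$ in place of $\kappa$. Let $P$ be the projection onto $B$. The extension $T_jP$ is quasi-nonexpansive with the same fixed points as $T_j$, and it is nonexpansive if $T_j$ is. One evaluation of $T_j$ simulates one evaluation of $T_jP$. Now suppose that $|x-T_jPx|\leqslant\varepsilon$, and take $q\in S$ with $|q|\leqslant R$. If $x\notin B$, the cosine of the angle between $Px-q$ and $x-Px$ is at least $\frac13$. Hence

$$\tfrac13|x-Px|\leqslant|x-q|-|Px-q|\leqslant\varepsilon,$$

and so $r_j(Px)\leqslant4\varepsilon$.

**Remark 4.2.** A step of the scheme in [13, Theorem 4.2] evaluates all $N$ mappings at one point. Take them all equal to the mapping given by Lemma 3.5 for $N=\mu=1$, extended as in Remark 4.1. For large $\kappa$, every scheme of this form then needs $c\kappa^2$ steps in the worst case, hence $cN\kappa^2$ evaluations, whatever its inertial and regularization parameters. On the same class, Algorithm 1.1 uses $N\kappa^{2/3}+\kappa^2$ evaluations, up to logarithmic factors.

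**Remark 4.3.** The lower bounds concern algorithms whose cost is independent of the dimension, and the mappings in Lemma 3.5 are discontinuous. Theorem 3.7 is sharp for the class (C0)–(C2) and every $N$, up to logarithmic factors that we remove only for large $N$. For the smaller class of nonexpansive mappings, we claim sharpness only for large $N$, as in Theorem 4.1.
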